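\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{df}{Definition}[section]
\newtheorem{lemma}[df]{Lemma}
\newtheorem{prop}[df]{Proposition}
\newtheorem{thm}[df]{Theorem}
\numberwithin{equation}{section}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A time shift approach to the convergence of differential equations for $l_1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Moscoso, Novikov, Papanicolaou and Ryzhik on the
convergence of a min-max flow, and of its discretization, to the solution of a linear system with
the smallest $l_1$ norm. The trajectory is compared first with an equilibrium and then with its own
time shift, and the triangle inequality completes the argument. This gives an explicit convergence
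time that does not involve the dimension, and is the same for the flow and for the implicit scheme
with any step size. The time contains a condition number of the problem. The original statements
omit this number, and we show by an example that it is needed.
\end{abstract}

\section{Introduction}

Let $A$ be a real $m\times n$ matrix of rank $m$, and let $y\in\Rm^m$. When $m<n$ the system $Ax=y$
has many solutions, and in sparse imaging one selects among them by solving
\begin{equation}\label{l1}
\min\{\|x\|_{l_1}:\ Ax=y\}.
\end{equation}
Moscoso, Novikov, Papanicolaou and Ryzhik~\cite{MNPR} studied the Arrow--Hurwicz--Uzawa
flow~\cite{AHU} of the augmented Lagrangian of (\ref{l1}). Their main results, Theorems~2.4 and~2.6
of~\cite{MNPR}, say that if the minimizer is unique then the flow converges to it, whatever the
weight $\tau>0$ given to the $l_1$ norm, and that the implicit Euler scheme reaches any prescribed
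accuracy after a time common to all small step sizes. Their proof smooths the $l_1$ norm,
differentiates the system to obtain a degenerate oscillator, establishes five a priori lemmas, and
removes the smoothing by weak compactness. The scheme is then treated with the Crandall--Liggett
theorem~\cite{CL}.

Shorter routes to convergence are known from the general theory of saddle point dynamics. The usual
one starts from the classical fact that the distance to a saddle point decreases, and identifies
the limit points by an invariance principle; see~\cite{CMC,Goebel} and \cite[Remark~3.4]{NC}. One
may also finish with a Lipschitz bound on the trajectory and Barb\u{a}lat's lemma~\cite{Barbalat},
which is the shortest argument we know for the convergence of a single trajectory. These arguments
do not say when the last excursion away from the minimizer takes place, so they neither bound the
convergence time nor make it uniform in the step size. Niederl\"ander and
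Cort\'es~\cite[Theorem~3.3]{NC} avoid the invariance principle by constructing a strict, nonsmooth
Lyapunov function and estimating its set-valued Lie derivative. Their rate of convergence requires
a smooth objective with a positive definite Hessian. Niederl\"ander~\cite[Theorem~3.1]{N} obtains a
rate for smooth, strongly convex objectives by differentiating the Lagrangian along the flow and
showing that the speed, which is monotone, is square integrable. For a fixed step size the implicit
scheme is a proximal method of multipliers, whose convergence is due to
Rockafellar~\cite{Rockafellar}.

In this paper we prove both theorems, with an explicit time, using only the contraction property of
the system. The main observation is that one should estimate the increments of the trajectory over
a fixed time lag, and not its velocity. They are monotone, as the speed is, but they are square
integrable as soon as the error is, with no further energy estimate. Thus the only function that we
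differentiate is the squared Euclidean distance between two solutions. There is no smoothing, no
second Lyapunov function, no bound on the velocity and no limit set, and the same few lines apply
to the scheme with sums in place of integrals.

The individual tools are old. The comparison with an equilibrium is the classical estimate
mentioned above (see \cite[Proposition~2.3]{N}), and a version of it appears in an unprinted
passage of the arXiv source file of~\cite{MNPR}. Rates are obtained from quantities that are both
monotone and summable in~\cite{BL,N}. Our last step is a Tauberian argument of the kind introduced
by Lorentz~\cite{Lorentz} and used for nonexpansive maps by Bruck~\cite{Bruck}. What we contribute
is their combination through Lemma~\ref{lem-shift} below.

One clause of the original theorems has to be corrected. It is stated in~\cite{MNPR} that the
convergence time is determined by the accuracy, the initial data and $\|AA^*\|$. Read literally,
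this is false, already for $n=2$. We prove the clause with one more parameter, a condition number
of (\ref{l1}), and the rest of the two theorems as stated.

In Section~\ref{sec:main} we set up the problem and state the results.
Section~\ref{sec:time}, which is not needed for the proofs, estimates the condition number and gives
the counterexample. The theorems are proved in Section~\ref{sec:proofs}, and the three lemmas on
which they rest in Section~\ref{sec:lemmas}. Section~\ref{sec:gelma} extends the argument to the
explicit soft thresholding algorithm, and Section~\ref{sec:conclusions} concludes.

\section{Formulation and main results}\label{sec:main}

As in~\cite{MNPR}, we assume throughout that $A$ has rank $m$, that (\ref{l1}) has a unique minimizer
$\bar x$, and that $\tau>0$ is arbitrary. We write $\|\cdot\|$ for Euclidean norms and the
corresponding matrix norm, so that $\|A\|=\|AA^*\|^{1/2}$. Pairs are denoted by
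$u=(x,z)\in\Rm^n\times\Rm^m$, and the initial data is $u_0=(x_0,0)$.

\subsection{The Lagrange multiplier}

The following lemma contains all that we need to know about (\ref{l1}).

\begin{lemma}\label{lem-mult}
There exists $\bar z\in\Rm^m$ such that
\begin{equation}\label{D}
D(x):=\tau\|x\|_{l_1}-\tau\|\bar x\|_{l_1}+\la\bar z,y-Ax\ra\ge0\quad\hbox{for all }x\in\Rm^n.
\end{equation}
For any such $\bar z$ and any $R>0$ there exists $\kappa>0$ such that
\begin{equation}\label{g}
g(x):=D(x)+\|Ax-y\|^2\ge\kappa\|x-\bar x\|^2\quad\hbox{whenever }\|x-\bar x\|\le R.
\end{equation}
\end{lemma}

We set $\bar u=(\bar x,\bar z)$, fix a positive number $R\ge\|u_0-\bar u\|$, take $\kappa$ from
(\ref{g}), and define
\begin{equation}\label{K}
K=\frac{R}{\sqrt{2\kappa}}.
\end{equation}
Thus $K$ is the size of the initial error, weighted by the conditioning of the problem.

\subsection{The differential equations}

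Descent in $x$ and ascent in $z$ for the augmented Lagrangian
$\tau\|x\|_{l_1}+\frac12\|Ax-y\|^2+\la z,y-Ax\ra$ lead to the system
\begin{equation}\label{ode}
\dot u\in V(u),\quad u(0)=u_0,\qquad
V(x,z)=\big\{\big(A^*(z+y-Ax)-\tau\xi,\ y-Ax\big):\ \xi\in\partial\|x\|_{l_1}\big\}.
\end{equation}
Here $\xi\in\partial\|x\|_{l_1}$ means that $\la\xi,x-x'\ra\ge\|x\|_{l_1}-\|x'\|_{l_1}$ for all $x'$.
Equivalently, $\xi_i=\sgn x_i$ if $x_i\ne0$, and $|\xi_i|\le1$ if $x_i=0$. If $v\in V(u)$ and
$v'\in V(u')$ correspond to $\xi$ and $\xi'$, then the terms containing $z-z'$ cancel, and we have
the contraction property
\begin{equation}\label{mono}
\la v-v',u-u'\ra=-\|A(x-x')\|^2-\tau\la\xi-\xi',x-x'\ra\le0.
\end{equation}
A solution of (\ref{ode}) is a locally absolutely continuous function that satisfies the inclusion
for almost all $t>0$. It exists and is unique because $-V$, the sum of the subdifferential of a
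continuous convex function and a monotone affine map, is maximal
monotone~\cite[Theorem~3.1]{Brezis}. We make no other use of semigroup theory.

\begin{thm}\label{thm-ode}
The solution of (\ref{ode}) satisfies
\begin{equation}\label{rate}
\|x(t)-\bar x\|\le(3+\|A\|)\,K\,t^{-1/6}\quad\hbox{for all }t\ge1.
\end{equation}
In particular, for any $\delta>0$ we have $\|x(t)-\bar x\|<\delta$ for all $t>T$, where
\begin{equation}\label{T}
T=\max\Big\{1,\ \big(3+\|AA^*\|^{1/2}\big)^6\,(K/\delta)^6\Big\}.
\end{equation}
\end{thm}

\subsection{The discrete algorithms}

The implicit Euler scheme for (\ref{ode}) is
\begin{equation}\label{implicit}
\frac{u_k-u_{k-1}}{\Delta t}\in V(u_k),\qquad u_k=(x_k,z_k),\quad k\ge1.
\end{equation}
It obeys the same estimate. Unlike in \cite[Theorem~2.6]{MNPR}, the step need not be small.

\begin{thm}\label{thm-implicit}
For every $\Delta t>0$, the solution of (\ref{implicit}) satisfies
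\[
\|x_k-\bar x\|\le(3+\|A\|)\,K\,(k\Delta t)^{-1/6}\quad\hbox{whenever }k\Delta t\ge1.
\]
In particular, $\|x_k-\bar x\|<\delta$ for all $k>[T/\Delta t]$, with $T$ given by (\ref{T}).
\end{thm}

The computations in~\cite{MNPR} use an explicit variant, called GeLMA:
\begin{equation}\label{gelma}
x_{k+1}=\eta_{\tau\Delta t}\big(x_k+\Delta t\,A^*(z_k+y-Ax_k)\big),\qquad
z_{k+1}=z_k+\Delta t\,(y-Ax_k),
\end{equation}
where $\eta_a(s)=\max\{|s|-a,0\}\sgn s$ acts on each component. It is remarked there that the
convergence theorem extends to this scheme. Our proof extends as well.

\begin{prop}\label{prop-gelma}
Let $0<\Delta t\le\min\{1/4,\,1/(2\|AA^*\|)\}$, and take
$R\ge\sqrt2\,(\|u_0-\bar u\|+\|y-Ax_0\|)$ in (\ref{g}) and (\ref{K}). Then the conclusions of
Theorem~\ref{thm-implicit} hold for (\ref{gelma}), with $\sqrt2K$ in place of $K$.
\end{prop}

\section{Dependence of the convergence time on the data}\label{sec:time}

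\subsection{A bound that does not involve the dimension}

We first check that no factor depending on $n$ is concealed in $\kappa$. Let $I$ be the support of
$\bar x$. By \cite[Theorem~2]{ZYC}, uniqueness of $\bar x$ implies that the columns of $A$ indexed by
$I$ are linearly independent, and that there are $\bar z\in\Rm^m$ and $\theta\in(0,1]$ with
\[
[A^*\bar z]_i=\tau\sgn\bar x_i\ \hbox{ for }i\in I,\qquad
|[A^*\bar z]_i|\le\tau(1-\theta)\ \hbox{ for }i\notin I.
\]
Let $\sigma>0$ be such that $\|Aq\|\ge\sigma\|q\|$ for all $q$ supported in $I$. We follow a standard
computation in sparse recovery (compare~\cite{GHS}). For $\|x-\bar x\|\le R$, split
$x-\bar x=q'+q''$ into its parts on and off $I$. Then
\[
D(x)=\sum_i\big(\tau|x_i|-[A^*\bar z]_ix_i\big)\ge\tau\theta\|q''\|_{l_1}\ge\frac{\tau\theta}{R}\|q''\|^2,
\qquad \sigma\|q'\|\le\|Ax-y\|+\|A\|\|q''\|.
\]
Hence $\|x-\bar x\|\le\sigma^{-1}\|Ax-y\|+(1+\|A\|/\sigma)\|q''\|$, and by the Cauchy--Schwarz inequality
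(\ref{g}) holds with
\[
\frac1\kappa=\frac1{\sigma^2}+\Big(1+\frac{\|A\|}{\sigma}\Big)^2\frac{R}{\tau\theta}.
\]
Therefore one time $T$ serves all problems, of any dimensions, that share the parameters $\delta$,
$R$, $\|AA^*\|$, $\sigma$ and $\tau\theta$.

\subsection{An example with two unknowns}

Next we show that $T$ cannot be a function of $\delta$, $x_0$ and $\|AA^*\|$ alone. Take
\[
A=(a\ \ b),\quad a>b>0,\quad a^2+b^2=1,\qquad y=\tau=1,\qquad x_0=0.
\]
Then $AA^*=1$, the unique minimizer is $\bar x=(1/a,0)$, and $\bar z=1/a$. Since $1<1/a<\sqrt2$, we may
take $R=2$. Lemma~\ref{lem-L2} below gives $\|u(t)-\bar u\|\le2$, so that
\[
|z+y-Ax|\le|\bar z|+|z-\bar z|+\|x-\bar x\|\le6.
\]
Let $p$ be the first component of $x$ minus the second. It satisfies $p(0)=0$ and
\[
\dot p=(a-b)(z+y-Ax)-(\xi_1-\xi_2),\qquad(\xi_1-\xi_2)\,p\ge0,
\]
whence $|p(t)|\le6(a-b)t$. The components of $\bar x$ differ by more than $1$, and so
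\[
\|x(t)-\bar x\|\ge\frac{1-|p(t)|}{\sqrt2}\ge\frac{3}{4\sqrt2}>\frac12
\qquad\hbox{for all }t\le\frac1{24(a-b)}.
\]
The time needed for $\delta=1/2$ thus tends to infinity as $a-b\to0$, although $x_0$, $AA^*$, $y$,
$\tau$, $R$ and $n$ stay fixed. For the scheme (\ref{implicit}) the same reasoning, with (\ref{disc1})
in place of Lemma~\ref{lem-L2}, gives $|p_k|\le|p_{k-1}|+6(a-b)\Delta t$, and the same conclusion.

\section{Proof of Theorems~\ref{thm-ode} and~\ref{thm-implicit}}\label{sec:proofs}

\subsection{Outline of the proof of Theorem~\ref{thm-ode}}

Let $e(t)=\|x(t)-\bar x\|$. We compare $u(t)$ with two other trajectories. The first is the
equilibrium $\bar u$, and it shows that the error is small most of the time.

\begin{lemma}\label{lem-L2}
We have $\|u(t)-\bar u\|\le R$ for all $t\ge0$, and $\int_0^\infty e(t)^2\,dt\le K^2$.
\end{lemma}

The second is the shifted trajectory $u(t+s)$, and it shows that eventually the error changes
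slowly.

\begin{lemma}\label{lem-shift}
For all $t>0$ and $s\ge0$ we have $\|u(t+s)-u(t)\|\le(2+s\|A\|)K/\sqrt t$.
\end{lemma}

\subsection{The end of the proof of Theorem~\ref{thm-ode}}

Let $t\ge1$. By Lemma~\ref{lem-L2} there is $s\in[0,t^{1/3}]$ with $e(t+s)\le Kt^{-1/6}$. Then
Lemma~\ref{lem-shift} gives
\begin{equation}\label{end}
e(t)\le e(t+s)+\|u(t+s)-u(t)\|\le\frac{K}{t^{1/6}}+\frac{(2+t^{1/3}\|A\|)K}{t^{1/2}}
\le\frac{(3+\|A\|)K}{t^{1/6}},
\end{equation}
which is (\ref{rate}).~$\Box$

\subsection{Proof of Theorem~\ref{thm-implicit}}\label{sec:discrete}

The steps are the same. Write $h=\Delta t$ and $e_k=\|x_k-\bar x\|$. The chain rule is replaced by
\begin{equation}\label{chain}
\|w_k\|^2-\|w_{k-1}\|^2\le2\la w_k-w_{k-1},w_k\ra.
\end{equation}
For $w_k=u_k-\bar u$, this and the pointwise inequality (\ref{diss}) below give
$\|u_k-\bar u\|^2+2hg(x_k)\le\|u_{k-1}-\bar u\|^2$. Summing, and using (\ref{g}), we obtain
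\begin{equation}\label{disc1}
\|u_k-\bar u\|\le R,\qquad h\sum_{k\ge1}e_k^2\le K^2.
\end{equation}
For $w_k=u_{k+j}-u_k$ with $j\ge0$ fixed, (\ref{chain}) and (\ref{mono}) show that $d_k=\|w_k\|$ is
nonincreasing. Since $z_k-z_{k-1}=hA(\bar x-x_k)$, we also have
\begin{equation}\label{disc2}
d_k\le e_k+e_{k+j}+h\|A\|\sum_{i=1}^je_{k+i}.
\end{equation}
By (\ref{disc1}) and the triangle inequality in $l_2$,
\begin{equation}\label{disc3}
\sqrt{kh}\,d_k\le\Big(h\sum_{i\ge1}d_i^2\Big)^{1/2}\le(2+jh\|A\|)K.
\end{equation}
Now let $t=kh\ge1$. There are more than $t^{1/3}/h$ integers $j$ with $0\le jh\le t^{1/3}$, so by
(\ref{disc1}) one of them has $e_{k+j}\le Kt^{-1/6}$. We conclude by (\ref{end}) with $s=jh$.~$\Box$

\section{Proofs of the auxiliary lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem-mult}}

As $A$ is onto, $N(b)=\min\{\tau\|x\|_{l_1}:Ax=b\}$ is a finite convex function on $\Rm^m$. Let $\bar z$
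be a subgradient of $N$ at $y$. Then
$\tau\|x\|_{l_1}\ge N(Ax)\ge\tau\|\bar x\|_{l_1}+\la\bar z,Ax-y\ra$, which is (\ref{D}).

The function $g$ is continuous and nonnegative. If $g(x)=0$ then $Ax=y$ and
$\|x\|_{l_1}=\|\bar x\|_{l_1}$, so $x=\bar x$ by uniqueness. Choose $\rho\in(0,R]$ smaller than all
nonzero $|\bar x_i|$. For $\|q\|\le\rho$ the function $D(\bar x+q)$ is nonnegative and positively
homogeneous of degree one in $q$, so the ratio $g(\bar x+q)/\|q\|^2$ does not decrease as $q$ moves
toward $0$ along a ray. We may therefore take for $\kappa$ the minimum of this ratio over the compact
set $\rho\le\|q\|\le R$, which is positive.~$\Box$

\subsection{Proof of Lemma~\ref{lem-L2}}

For any $u$ and any $v\in V(u)$, the identity $A\bar x=y$ and the definition of a subgradient give
\begin{equation}\label{diss}
\la v,u-\bar u\ra=-\|Ax-y\|^2-\tau\la\xi,x-\bar x\ra-\la\bar z,y-Ax\ra\le-g(x).
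\end{equation}
Taking $v=\dot u$ and integrating, we get $\|u(t)-\bar u\|^2+2\int_0^tg(x(r))\,dr\le R^2$. In particular
$e(t)\le R$ for all $t$, so (\ref{g}) applies and $2\kappa\int_0^\infty e(t)^2\,dt\le R^2$.~$\Box$

\subsection{Proof of Lemma~\ref{lem-shift}}

By (\ref{mono}), the function $d(t)=\|u(t+s)-u(t)\|$ is nonincreasing. Since $\dot z=A(\bar x-x)$,
\[
d(t)\le e(t)+e(t+s)+\|A\|\int_0^se(t+r)\,dr.
\]
By Lemma~\ref{lem-L2}, each translate $e(\cdot+r)$, $r\ge0$, has norm at most $K$ in $L^2(0,\infty)$.
Minkowski's inequality now gives $\sqrt t\,d(t)\le\|d\|_{L^2(0,\infty)}\le(2+s\|A\|)K$.~$\Box$

\section{The proof of Proposition~\ref{prop-gelma}}\label{sec:gelma}

We use the known device of viewing an explicit primal-dual scheme as an implicit one in another
metric~\cite{HY}. Let $h=\Delta t$, $r_k=y-Ax_k$ and $\zeta_k=z_{k+1}$, and set
\[
\beta=1-2h,\qquad P=\mathrm{Id}-h(1-h)A^*A.
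\]
The restriction on the step ensures that $\frac12\le\beta\le1$ and
$\frac12\mathrm{Id}\le P\le\mathrm{Id}$. The first equation of (\ref{gelma}) says that
$x_k-x_{k-1}=hA^*(z_{k-1}+r_{k-1})-h\tau\xi_k$ for some $\xi_k\in\partial\|x_k\|_{l_1}$. The second gives
$\zeta_k=z_{k-1}+hr_{k-1}+hr_k$, so that
\[
z_{k-1}+r_{k-1}=\zeta_k+\beta r_k+(1-h)A(x_k-x_{k-1}).
\]
Hence (\ref{gelma}) takes the form
\[
P\,\frac{x_k-x_{k-1}}h=A^*(\zeta_k+\beta r_k)-\tau\xi_k,\qquad\frac{\zeta_k-\zeta_{k-1}}h=r_k.
\]
The right side, as a function of $U_k=(x_k,\zeta_k)$, satisfies (\ref{mono}) and the identity in
(\ref{diss}) with the squared terms multiplied by $\beta$. In particular, it satisfies the inequality
in (\ref{diss}) with $g/2$ in place of $g$.

We now repeat Section~\ref{sec:discrete}, using (\ref{chain}) for the norm
$\|(x,\zeta)\|_P^2=\la Px,x\ra+\|\zeta\|^2$ and its inner product. As $U_0=(x_0,hr_0)$, the comparison
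with $\bar u$ gives
\[
\tfrac12e_k^2+h\sum_{i=1}^kg(x_i)\le\|U_k-\bar u\|_P^2+h\sum_{i=1}^kg(x_i)\le\|U_0-\bar u\|^2\le\tfrac12R^2.
\]
Thus $e_k\le R$, and $h\sum_{k\ge1}e_k^2\le K^2$ by (\ref{g}). The sequence $d_k=\|U_{k+j}-U_k\|_P$ is
nonincreasing and satisfies (\ref{disc2}), hence also (\ref{disc3}). Finally
$e_k\le e_{k+j}+\sqrt2\,d_k$, and the same choice of $j$ completes the proof.~$\Box$

\section{Conclusions}\label{sec:conclusions}

The convergence theorems of~\cite{MNPR} follow from two applications of the contraction property,
one to an equilibrium and one to a time shift. The flow and the implicit scheme are treated in the
same way, without passing from one to the other, and this is why they share the convergence time
(\ref{T}). The problem enters that time only through $\|AA^*\|$ and the constant $K$, and some
dependence on the conditioning is unavoidable. We have not tried to optimize the exponent $1/6$. It
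is the exponent that \cite[Corollary~4.6]{MNPR} gives for the residual $\|Ax-y\|$, and here it is
obtained for the error itself.

\end{document}
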